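# Estimating the shared subspace without an eigengap: a logarithmic barrier for multiple data matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

The Joint and Individual Variation Explained (JIVE) model splits each of $K$ noisy $n\times d$ matrices into a shared component and a unique component. Yang and Ma found that the error of spectral estimators of the shared subspace stops decreasing in $K$, and left open whether this reflects an information-theoretic barrier. The known minimax lower bounds decay like $K^{-1/2}$.

We show that a barrier exists and that weak unique components cause it. Suppose the shared component has strength $\tau$, the unique subspaces are $\theta$-misaligned and have rank at most $s$, and nothing is assumed about their strength. For $d\asymp n$ and a wide range of growing $s$ and $K$, the minimax risk at any fixed signal-to-noise ratio is
$$(1+o(1))\,\frac{\pi}{2}\sqrt{\frac{1-\theta}{\theta}}\;\frac{\sigma (nd)^{1/4}}{\tau\log (nK/s)},$$
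where $\sigma$ is the noise level. We also find the exact risk as $\tau$ decreases: it jumps from $1/\sqrt2$ to $1$ at an explicit threshold. For unrestricted ranks, a one-shot method that needs only the shared rank and $\sigma$ attains the minimax rate. Finally, if all nonzero singular values are at least $\gamma\sigma(nd)^{1/4}$, the risk for nearly linear ranks is $K^{-\frac2\pi\arctan(\gamma\wedge1)+o(1)}$.

## 1 Introduction

Many studies measure the same units in several ways and look for the structure common to all measurements. The JIVE model of Lock et al. [LHMN13] describes $K$ such data matrices, or views, by
$$A_k=A_k^\star+E_k,\qquad A_k^\star=U^\star V_k^{\star\top}+U_k^\star W_k^{\star\top}\in\mathbb R^{n\times d},\qquad 1\le k\le K. \tag{1}$$
The target is the shared subspace $\mathrm{col}(U^\star)$. The unique subspaces $\mathrm{col}(U_k^\star)$ are nuisance parameters, and every new view brings one more.

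How much do additional views help? Yang and Ma [YM25] proved that the two-stage spectral method AJIVE [FJHM18] improves at the optimal rate $K^{-1/2}$ at high signal-to-noise ratio (SNR). Their bound also has a term that does not vanish as $K$ grows. They exhibited such a floor for an oracle-aided estimator and suggested that a floor may be intrinsic. Two questions remain.

- **Limits for arbitrary estimators.** The known floors concern particular algorithms. To our knowledge, no minimax lower bound for (1) decays more slowly than $K^{-1/2}$.
- **Role of the eigengap.** Existing guarantees require every nonzero singular value of $A_k^\star$ to exceed the noise. This asks the nuisance to be strong. Identifiability does not need it, and it fails when the unique spectra decay gradually into the noise.

**Our contributions.** We answer the two questions together.

- *A logarithmic barrier.* Without an eigengap, and with unrestricted unique ranks, the minimax rate for $d\asymp n$ is $1\wedge\sigma\sqrt n/(\tau\sqrt\theta\log K)$. This holds for up to exponentially many views, however large $\tau$ is (Theorems 1 and 2).
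- *The exact risk.* For growing sublinear ranks we determine the minimax risk up to a factor $1+o(1)$, including a discontinuous phase transition (Theorem 3).
- *The value of an eigengap.* With a gap, the exponent of $K$ follows an arctangent law. It reaches $1/2$ exactly at the spectral detection threshold of one view (Theorem 4). This result covers the signal strength condition of [YM25].

### 1.1 Related work

**JIVE.** The misalignment parameter comes from personalized PCA [SK24]. After [YM25], Li and Lyu [LL25] showed that the bias of AJIVE persists for some loadings and averages out for sign-symmetric ones. Song, Yang and Ma [SYM26] corrected this bias for two views and obtained the minimax rate when the ranks are comparable. The guarantees in these three analyses of AJIVE assume that the whole signal space of each view can be estimated. In panel regression, weak factors are known to bias estimates of a common parameter [AWZ22].

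**Estimation of nonsmooth functionals.** We build on several ideas from this literature. Adding imaginary noise to obtain unbiased estimates of analytic functions appears in [Ste89, LNS99]. Pairing an approximation with moment-matched priors gives logarithmic rates in [LNS99] and an exact constant in [CL11]. Kong and Valiant [KV17] use unbiased polynomials to estimate spectra. Extremal problems for bounded analytic functions give noise-dependent exponents in [PSW17]. Our main new tools are a total variation bound for bilinear Gaussian mixtures that does not deteriorate with their rank, and a matching pair of prior and spectral filter for subspace intersection.

**Notation.** We write $N=n\vee d$, $\mathrm i=\sqrt{-1}$ and $a_-=\max\{-a,0\}$. The spectral norm is $\|\cdot\|$, and $\mathcal O^{n\times r}$ is the set of matrices with orthonormal columns. The symbol $\top$ never includes conjugation. The loss is $\mathrm{dist}(\widehat U,U^\star)=\|\widehat U\widehat U^\top-U^\star U^{\star\top}\|$. Constants $c,C>0$ may change from line to line. When $d\asymp n$ is assumed, they may depend on the bounds for $d/n$.

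## 2 Background

### 2.1 Observation model

In (1), $U^\star\in\mathcal O^{n\times r}$, $U_k^\star\in\mathcal O^{n\times r_k}$ and $U^{\star\top}U_k^\star=0$. All entries of $E_1,\dots,E_K$ are independent $\mathcal N(0,\sigma^2)$ variables, and $\sigma$ is known. We measure signals against
$$\beta=\sigma(nd)^{1/4}.$$
Below this level, a spike produces no outlying singular value in a single view [BGN12].

### 2.2 Identifiability and signal strength

For $0\le\sigma_{\min}\le\tau$, let $\Theta(\tau,\sigma_{\min},\theta,s)$ be the set of signals that satisfy, for every $k$,
$$
\begin{aligned}
&\text{Rank:}&&\mathrm{rank}(A_k^\star)=r+r_k,\quad r_k\le s;\\
&\text{Misalignment:}&&\Big\|\frac1K\sum_{l=1}^KU_l^\star U_l^{\star\top}\Big\|\le1-\theta;\\
&\text{Shared strength:}&&A_k^\star A_k^{\star\top}\succeq\tau^2U^\star U^{\star\top};\\
&\text{Eigengap:}&&\sigma_{r+r_k}(A_k^\star)\ge\sigma_{\min}.
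\end{aligned}\tag{2}
$$
The first two conditions give $\mathrm{col}(U^\star)=\bigcap_k\mathrm{col}(A_k^\star)$. By a Schur complement, the third says that the part of $V_k^\star$ orthogonal to $\mathrm{col}(W_k^\star)$ has smallest singular value at least $\tau$. Rescaling the unique components does not affect it.

The fourth condition implies the third with $\tau=\sigma_{\min}$. Thus $\tau=\sigma_{\min}$ gives the conditions of [YM25], and $\sigma_{\min}=0$ drops the eigengap.

Let $P_k$ be the projector onto $\mathrm{col}(A_k^\star)$, and let $\dagger$ denote the pseudoinverse. We will use two consequences of (2):
$$\|A_k^{\star\dagger}U^\star\|\le\frac1\tau,\qquad \frac1K\sum_k\|P_kz\|^2\le1-\theta\quad\text{for unit }z\perp \mathrm{col}(U^\star). \tag{3}$$

### 2.3 A filtered spectral method

For an even entire function $f(y)=\tilde f(y^2)$, put $f[A]=\tilde f(AA^\top)$. This is the upper left block of $f(\mathcal H(A))$, where $\mathcal H(A)=\begin{bmatrix}0&A\\A^\top&0\end{bmatrix}$.

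Let $E_k'$ be an independent copy of $E_k$. The law of $E_k+\mathrm iE_k'$ is invariant under multiplication by complex numbers of modulus one. If $f$ has exponential type, the mean value property therefore gives
$$\mathbb E\,f[A_k+\mathrm iE_k']=f[A_k^\star]. \tag{4}$$
AJIVE averages estimates of $P_k$. We instead average unbiased estimates of a smooth substitute for $I-P_k$.

> **Algorithm 1** (Filtered spectral method). Input: $\{A_k\}_{k=1}^K$, $r$, $\sigma$.
>
> 1. Set $T=\dfrac{\log K}{32\sigma\sqrt N}$ and $f(y)=\Big(\dfrac{\sin(Ty/2)}{Ty/2}\Big)^2$.
> 2. Draw $E_1',\dots,E_K'$ and form $\widehat F=\frac1K\sum_k\mathrm{Re}\,f[A_k+\mathrm iE_k']$.
> 3. Output the eigenvectors $\widehat U$ of $\widehat F$ for its $r$ smallest eigenvalues.

**A digression: why weak components matter.** Take orthonormal $u,u_k$ and let
$$A_k^\star=\tau ue_1^\top+(\tau u+a u_k)e_2^\top,\qquad a\le\beta\ll\tau.$$
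The shared strength is $\tau$. The second singular value is at most $a/\sqrt2$, so it is hidden in the noise. Yet the leading left singular vector is tilted from $u$ towards $u_k$ by about $a/(2\tau)$. For $a\asymp\beta$ this tilt is of first order in $\sigma$, and it need not cancel across views.

## 3 Performance guarantees of the filtered method

The following theorem is proved in Appendix B.

**Theorem 1.** *Suppose $2\le K\le e^N$ and $\theta\ge K^{-1/4}$. For every signal in $\Theta(\tau,0,\theta,n)$, with probability at least $1-CK^{-1/8}$, Algorithm 1 satisfies*
$$\mathrm{dist}(\widehat U,U^\star)\le C\,\frac{\sigma\sqrt N}{\tau\sqrt\theta\,\log K}.$$
*Here $C$ is a universal constant.*

**No rank selection.** The method does not use $r_k$, $\tau$ or $\theta$. The guarantee holds for all unique ranks and all condition numbers.

**Slow decay in $K$.** The filter has bias of order $1/(T\tau\sqrt\theta)$, while our bound on its fluctuation grows exponentially in $T\sigma\sqrt N$. Averaging $K$ views therefore supports a bandwidth proportional to $\log K$. The next section shows that no method does better.

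## 4 Minimax lower bounds

From now on $d\asymp n$, and we set
$$L=\log(nK/s).$$
Estimators take values in $\mathcal O^{n\times r}$. They may be randomized and may know all parameters of the class. The proof of the next theorem is in Appendix C.

**Theorem 2.** *There are constants $c,C>0$ such that the following holds. Suppose $K\ge C$, $K^{-1/4}\le\theta\le1/2$, $r\le cn$ and $CL\le s\le c\theta n$. Then for every $\tau>0$,*
$$\inf_{\widehat U}\sup_{\Theta(\tau,0,\theta,s)}\mathbb P\left(\mathrm{dist}(\widehat U,U^\star)\ge c\Big(1\wedge\frac{\sigma\sqrt n}{\tau\sqrt\theta\,L}\Big)\right)\ge\frac12 .$$

Suppose in addition that $\log K\le c'\theta n$ for a small constant $c'$. We may then take $s=\lfloor c\theta n\rfloor$, which gives $L\asymp\log K$. Theorems 1 and 2 show that the minimax rate in probability for unrestricted unique ranks is
$$1\wedge\frac{\sigma\sqrt n}{\tau\sqrt\theta\,\log K}.$$
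Two features distinguish this barrier from the floor of AJIVE.

- *It is of first order.* The floor of AJIVE is quadratic in $\sigma$. Ours is linear, so it remains relevant at high SNR.
- *Logarithmic ranks suffice.* If $K$ is polynomial in $n$, unique ranks of order $\log n$ already force an error of order $1\wedge\sigma\sqrt n/(\tau\sqrt\theta\log n)$.

In the hard instances, each view has about $L$ groups of unique directions. They leave a fixed subspace with different strengths, all below $\beta$, and they are weighted so that together they imitate a shared direction. All views have the same rank, and revealing it does not help.

## 5 Exact asymptotics of the minimax risk

Define
$$\mathcal R(\tau,\sigma_{\min})=\inf_{\widehat U}\sup_{\Theta(\tau,\sigma_{\min},\theta,s)}\mathbb E\,\mathrm{dist}(\widehat U,U^\star).$$
We fix $\theta\in(0,1)$ and let $n\to\infty$ with
$$d\asymp n,\qquad r\le s,\qquad L=o(s),\qquad s=o(n),\qquad \frac{\log K}{\log\log n}\to\infty . \tag{5}$$

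### 5.1 Without an eigengap

Our main result is proved in Appendix D.

**Theorem 3.** *Assume (5) and $\tau=O(\beta)$, and let*
$$\rho=\pi\sqrt{\frac{1-\theta}{\theta}}\;\frac{\sigma(nd)^{1/4}}{\tau\log(nK/s)} .$$

1. *If $\limsup\rho<1$, then $\mathcal R(\tau,0)=(1+o(1))\sin\big(\tfrac12\arcsin\rho\big)$.*
2. *If $\liminf\rho>1$, then $\mathcal R(\tau,0)\to1$.*

**Non-diminishing error.** At any fixed SNR $\tau/\beta$, the risk is $(1+o(1))\rho/2$. For example, let $s=\lceil\log^2n\rceil$. The risk is then asymptotically the same for all $K=n^{o(1)}$ allowed by (5), and increasing $K$ to $n$ only halves it.

**A discontinuous transition.** As $\rho$ increases to $1$, the best achievable angle increases to $45^\circ$. For $\rho>1$, every estimator is asymptotically at $90^\circ$ in the worst case.

### 5.2 With an eigengap

The next theorem, proved in Appendix E, connects the logarithmic rate with the parametric one.

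**Theorem 4.** *Assume (5) and $\log(n/s)=o(\log K)$. Let $\gamma=\sigma_{\min}/\beta>0$ and $\tau/\beta\ge\gamma$ be fixed. Then*
$$\mathcal R(\tau,\sigma_{\min})=K^{-\frac2\pi\arctan(\gamma\wedge1)+o(1)} .$$

The exponent depends on the weakest nonzero singular value and not on the shared strength.

Taking $\tau=\sigma_{\min}$ addresses the question of [YM25] under their own signal strength condition. For $\gamma\ge1$, which includes the range where they found a floor, the floor can be removed. This also holds for all smaller ranks, since the risk is monotone in $s$. For $\gamma<1$, no estimator attains $K^{-1/2}$ uniformly over the class.

## 6 Discussion

The benefit of many views depends on how well the unique components are separated from the noise. In the regimes above, the error decays like $K^{-1/2+o(1)}$ above the detection threshold, like a smaller power below it, and logarithmically without a gap. This occurs with Gaussian noise of known variance and an identifiable target.

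Several problems remain open. Our lower bounds need unique ranks of order at least $L$, and we do not determine the gap-free rate for bounded ranks. We also do not find the exact constant for ranks proportional to $n$, or the rate for very unbalanced matrices. Finally, the estimators behind Theorems 3 and 4 use the parameters of the class, and adaptive versions would be useful.

## A Second moments of polynomials of the noise

Except in Appendix B, we rescale the data so that $\beta=1$. Thus $\sigma^4nd=1$.

Let $E$ be a matrix of independent $\mathcal N(0,\sigma^2)$ entries, and let $E'$ be an independent copy. The Wick version of a polynomial $g$ is ${:}g(E){:}=\mathbb E_{E'}\,g(E+\mathrm iE')$. We use three standard facts [Jan97, Chapter 3]. Wick versions of homogeneous polynomials of different degrees are orthogonal, and
$$\mathbb E\big[{:}g(E){:}\,e^{\mathrm i\langle\Xi,E\rangle}\big]=g(\mathrm i\sigma^2\Xi)\,\mathbb Ee^{\mathrm i\langle\Xi,E\rangle}, \tag{6}$$
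$$\mathbb E\big|{:}\langle\mathcal T,E^{\otimes j}\rangle{:}\big|^2=\sigma^{2j}\sum_{\varpi\in S_j}\langle\mathcal T,\varpi\overline{\mathcal T}\rangle . \tag{7}$$
Here $\langle\cdot,\cdot\rangle$ is bilinear and $\varpi$ permutes the $j$ tensor factors.

**Lemma 1.** *Let $g(E)=w^\top E^{(1)}M_1E^{(2)}\cdots M_{j-1}E^{(j)}v$, where each $E^{(i)}$ is $E$ or $E^\top$, and $w,v,M_i$ are deterministic and complex. Suppose $\mathrm{rank}(M_i)\le\nu_i$ with $\nu_i\ge\nu\ge1$. Then*
$$\mathbb E|{:}g(E){:}|^2\le4j^3\Big(1+\frac{2j}\nu\Big)^j\sigma^{2j}\|w\|^2\|v\|^2\prod_{i=1}^{j-1}\nu_i\|M_i\|^2 .$$

The next lemma bounds the cost of estimating a filter by its size on
$$\mathcal D_\eta=\{\zeta\in\mathbb C:|\zeta|\le1+\eta\}\cup\{\zeta\in\mathbb C:|\mathrm{Im}\,\zeta|\le\eta\}.$$
It needs no upper bound on the signals.

**Lemma 2.** *For $\eta\in(0,1]$ there are $c_\eta,C_\eta>0$ with the following property. Let $r+s\le c_\eta n$. Let $f$ be even, entire, real on $\mathbb R$ and of exponential type at most $c_\eta n$. Suppose $|f|\le M$ on $\mathcal D_\eta$ and $|f|\le M_{\mathbb R}$ on $\mathbb R$. Fix $O\in\mathcal O^{n\times m}$, $t>0$ and a set $I$ of views. Then some symmetric estimator $\widehat F$ based on these views satisfies*
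$$\mathbb P\Big(\Big\|\widehat F-\frac1{|I|}\sum_{k\in I}O^\top f[A_k^\star]O\Big\|\ge t\Big)\le2m\exp\Big(-\frac{|I|\,t^2}{2M_{\mathbb R}^2+C_\eta M^2m/n}\Big).$$

### A.1 Proof of Lemma 1

Put $M_0=vw^\top$, so that $g$ is the trace of a cyclic product. Each of the $j$ noise factors has a row slot and a column slot. The matrices $M_0,\dots,M_{j-1}$ sit on the edges of a perfect matching $\mathfrak a$ of these $2j$ slots. In the term $\varpi$ of (7), their conjugates sit on $\mathfrak b=\varpi\mathfrak a$. The union $\mathfrak a\cup\mathfrak b$ consists of $c(\mathfrak b)$ alternating cycles, and the term is a product of one trace per cycle.

On a cycle of length $2l$, apply Hölder's inequality for Schatten norms. For $i\ge1$,
$$\|M_i\|_{S_{2l}}\le\nu_i^{1/(2l)}\|M_i\|\le\nu^{(1/l-1)/2}\sqrt{\nu_i}\,\|M_i\|.$$
Also $\|M_0\|_{S_{2l}}=\|w\|\|v\|$. Inserting the factor $\nu^{(1/l-1)/2}$ for a copy of $M_0$ costs at most $\sqrt\nu$, and costs nothing if $l=1$.

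Write $B=\|w\|^2\|v\|^2\prod_i\nu_i\|M_i\|^2$. The half-lengths of the cycles sum to $j$. So the term is at most $B$ if $\mathfrak b=\mathfrak a$, and at most $B\nu^{1+c(\mathfrak b)-j}$ otherwise.

A permutation that fixes $\mathfrak a$ is an automorphism of a $j$-cycle. Hence each $\mathfrak b$ arises from at most $2j$ permutations. Summing over all perfect matchings gives
$$\sum_{\mathfrak b}\nu^{c(\mathfrak b)}=\prod_{i=0}^{j-1}(\nu+2i).$$
Indeed, both sides are polynomials in $\nu$, and for integer $\nu$ both equal the $j$-th moment of $\chi^2_\nu$. It follows that
$$\sum_{\mathfrak b\ne\mathfrak a}\nu^{1+c(\mathfrak b)-j}=\nu\Big[\prod_{i<j}\Big(1+\frac{2i}\nu\Big)-1\Big]\le j^2\Big(1+\frac{2j}\nu\Big)^j .$$
The claim follows from $2j(1+j^2)\le4j^3$. ∎

### A.2 Proof of Lemma 2

Let $\widehat f_k=\mathbb E_{E_k'}f[A_k+\mathrm iE_k']$. This statistic is real and symmetric, and it is unbiased by (4). We first prove that for real unit vectors $w,v$,
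$$\mathrm{Var}(w^\top\widehat f_kv)\le C_\eta M^2/n. \tag{8}$$

**Expansion.** Put $X=\mathcal H(A_k^\star)$ and pad $w,v$ with zeros. The entire function $E\mapsto w^\top f(X+\mathcal H(E))v$ grows at most exponentially. Let $g_j$ be its homogeneous Taylor terms. Cauchy's estimates allow termwise integration, so the variance in (8) equals $\sum_{j\ge1}\mathbb E|{:}g_j{:}|^2$. With $R=(\zeta I-X)^{-1}$,
$$g_j(E)=\frac1{2\pi\mathrm i}\oint f(\zeta)\,w^\top R\,(\mathcal H(E)R)^jv\,d\zeta .$$
If $T_1$ is the type of $f$, the Phragmén–Lindelöf principle gives $|f(\zeta)|\le Me^{T_1|\mathrm{Im}\,\zeta|}$. For $j\ge1$ the integrand is $O(|\zeta|^{-2})$ in horizontal strips. We may therefore integrate over $\partial\mathcal D_\eta$, or over the lines $|\mathrm{Im}\,\zeta|=H$. By Cauchy–Schwarz and the spectral theorem, $\int\|Rw\|\|Rv\|\,|d\zeta|$ is at most $C_\eta$ on the first contour and $2\pi/H$ on the second.

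**Bounding the integrand.** Write $R=\zeta^{-1}I+D$. Then $\|D\|\le2/|\mathrm{Im}\,\zeta|$ and $\mathrm{rank}(D)\le2(r+s)\le\nu:=c_1n$, where $c_1$ is small and chosen below. Split each $\mathcal H(E)$ into its two blocks and each inner $R$ into its two summands. Apply Lemma 1 to every resulting term.

Give an inner matrix the weight $\sigma\sqrt{\nu_i}\|M_i\|$. An identity block has weight $(d/n)^{1/4}/|\zeta|$ between $E$ and $E^\top$, and $(n/d)^{1/4}/|\zeta|$ between $E^\top$ and $E$. It does not occur between equal letters. A block of $D$ has weight at most $C\sqrt{c_1}/|\mathrm{Im}\,\zeta|$.

The sum over all terms is therefore given by the $(j-1)$-st power of a $2\times2$ matrix of weights. After a diagonal similarity with bounded condition number, this matrix is $|\zeta|^{-1}\begin{bmatrix}0&1\\1&0\end{bmatrix}+O(\sqrt{c_1}/|\mathrm{Im}\,\zeta|)$. Hence
$$\big\|{:}w^\top R(\mathcal H(E)R)^jv{:}\big\|_{L^2}\le C\sigma j^{3/2}\Big(1+\frac{2j}\nu\Big)^{j/2}\Big(\frac1{|\zeta|}+\frac{C\sqrt{c_1}}{|\mathrm{Im}\,\zeta|}\Big)^{j-1}\|Rw\|\|Rv\| .$$

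**Summing over $j$.** On $\partial\mathcal D_\eta$ we have $|\zeta|\ge1+\eta$ and $|\mathrm{Im}\,\zeta|\ge\eta$. Choose $c_1$ and then $c_2$ small in terms of $\eta$. For $j\le c_2n$, this contour gives
$$\|{:}g_j{:}\|_{L^2}\le C_\eta\sigma Mj^{3/2}(1+\eta/2)^{-j}.$$
For $j>c_2n$, use the lines with $H=C_1\sqrt{1+2j/\nu}$ and $C_1$ large. They give $\|{:}g_j{:}\|_{L^2}\le C\sigma Mj^{3/2}e^{T_1H-j}$. Here $H\le C_\eta j/n$, so $T_1H\le j/2$ if $c_\eta$ is small. Summing the squares proves (8), since $\sigma^2\asymp1/n$.

**Averaging.** By (8), $Z_k=O^\top\widehat f_kO$ satisfies $\|\mathbb EZ_k^2\|\le v_0:=M_{\mathbb R}^2+C_\eta M^2m/n$. Let $\Psi(x)=\mathrm{sign}(x)\log(1+|x|+x^2/2)$ and
$$\widehat F=\frac{v_0}{|I|t}\sum_{k\in I}\Psi(tZ_k/v_0).$$
For independent symmetric $m\times m$ matrices with $\|\mathbb EZ_k^2\|\le v_0$, Theorem 3.1 of [Min18] gives
$$\mathbb P\Big(\Big\|\widehat F-\frac1{|I|}\sum_{k\in I}\mathbb EZ_k\Big\|\ge t\Big)\le2me^{-|I|t^2/(2v_0)}.\qquad∎$$

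## B Proof of Theorem 1

We use a variant of the Davis–Kahan $\sin2\Theta$ argument [DK70] and a concentration bound. Call $(u,w)$ a *$\psi$-pair for $U$* if $w=u\cos\psi+z\sin\psi$ for unit vectors $u\in\mathrm{col}(U)$ and $z\perp\mathrm{col}(U)$.

**Lemma 3.** *Let $\widehat U$ consist of the bottom $r$ eigenvectors of a symmetric matrix $\widehat F$. Let $U\in\mathcal O^{n\times r}$ and $\psi\in(0,\pi/2]$. If $w^\top\widehat Fw>u^\top\widehat Fu$ for every $\psi$-pair for $U$, then $\mathrm{dist}(\widehat U,U)\le\sin(\psi/2)$.*

**Lemma 4.** *In the setting of Theorem 1, let $F=\frac1K\sum_kf[A_k^\star]$ and $\Delta=\widehat F-F$. Then $\mathbb E\|\Delta\|\le CK^{-3/8}$ and $\mathbb E\|\Delta U^\star\|\le CK^{-3/8}/(T\tau)$.*

By Markov's inequality, $\|\Delta\|\le\theta/4$ and $\|\Delta U^\star\|\le\theta/(T\tau)$ with probability at least $1-CK^{-1/8}$. Take a $\psi$-pair for $U^\star$. Since $f(0)=1$ and $0\le f(y)\le4/(Ty)^2$, (3) gives
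$$w^\top Fw\ge\theta\sin^2\psi,\qquad u^\top Fu\le4/(T\tau)^2.$$
Moreover,
$$w^\top\Delta w-u^\top\Delta u=(z^\top\Delta z-u^\top\Delta u)\sin^2\psi+z^\top\Delta u\,\sin2\psi.$$
Therefore
$$w^\top\widehat Fw-u^\top\widehat Fu\ge\frac\theta2\sin^2\psi-\frac{2\theta\sin\psi}{T\tau}-\frac4{(T\tau)^2}.$$
The right side is positive when $\sin\psi=6/(T\tau\sqrt\theta)$. If this number exceeds one, the theorem is trivial. Otherwise it follows from Lemma 3. ∎

### B.1 Proof of Lemma 3

Let $\phi$ be the largest principal angle, and suppose $\psi\le2\phi$. The corresponding principal vectors satisfy $\widehat u=u\cos\phi+z\sin\phi$ with $z\perp\mathrm{col}(U)$. The vector $\widehat z=u\sin\phi-z\cos\phi$ is orthogonal to $\mathrm{col}(\widehat U)$. Hence $\widehat z^\top\widehat F\widehat u=0$ and $\widehat z^\top\widehat F\widehat z\ge\widehat u^\top\widehat F\widehat u$. For $w=u\cos\psi+z\sin\psi$ we obtain
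$$w^\top\widehat Fw-u^\top\widehat Fu=\big(\sin^2(\phi-\psi)-\sin^2\phi\big)\big(\widehat z^\top\widehat F\widehat z-\widehat u^\top\widehat F\widehat u\big)\le0,$$
a contradiction. ∎

### B.2 Proof of Lemma 4

Put $X_k=\mathcal H(A_k^\star)$, $Z_k=\mathcal H(E_k+\mathrm iE_k')$ and $L_0=T\sigma\sqrt N=\frac1{32}\log K$. With $g(y)=yf(y)$,
$$f(y)=\frac1T\int_{-T}^T\Big(1-\frac{|t|}T\Big)e^{\mathrm ity}dt,\qquad g(y)=-\frac{\mathrm i}{T^2}\int_{-T}^T\mathrm{sign}(t)e^{\mathrm ity}dt .$$
By (3), $\begin{bmatrix}U^\star\\0\end{bmatrix}=X_kD_k$ for some $D_k$ with $\|D_k\|\le1/\tau$. Also
$$f(X_k+Z_k)X_kD_k=g(X_k+Z_k)D_k-f(X_k+Z_k)Z_kD_k .$$
In view of (4), it suffices to prove
$$\mathbb E\Big\|\frac1K\sum_k(\Psi_k-\mathbb E\Psi_k)\Big\|\le\frac{Ce^{4L_0}}{\sqrt K},\qquad\Psi_k=e^{\mathrm it(X_k+Z_k)}(TZ_k)^aB_k, \tag{9}$$
for $|t|\le T$, $a\in\{0,1\}$ and deterministic contractions $B_k$ with at most $2N$ columns.

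The Hermitian part of $\mathrm it(X_k+Z_k)$ is $-t\mathcal H(E_k')$. Thus $\|e^{\mathrm it(X_k+Z_k)}\|\le e^{|t|\|E_k'\|}$, whatever the signal. By Duhamel's formula, the derivative of $\Psi_k$ in $(E_k,E_k')$, from the Frobenius norm to the spectral norm, has norm at most
$$\lambda_k=2T(1+T\|Z_k\|)e^{T\|E_k'\|}.$$
We have $\mathbb E\|E_k'\|\le2\sigma\sqrt N$ and $L_0\le N/32$. Gaussian concentration therefore gives $\mathbb E\lambda_k^2\le CT^2(1+L_0)^2e^{6L_0}$.

The Maurey–Pisier inequality [Pis86, Theorem 2.2] states that
$$\mathbb E\|\Phi(G)-\mathbb E\Phi(G)\|\le\frac\pi2\mathbb E\|D\Phi(G)[G']\|$$
for a smooth map $\Phi$ into a normed space and independent copies $G,G'$ of a centered Gaussian vector. Apply it to $\Phi=K^{-1}\sum_k\Psi_k$. Given $G$, the matrix $D\Phi(G)[G']$ is Gaussian, and its bilinear forms at unit vectors have variance at most $\sigma^2K^{-2}\sum_k\lambda_k^2$. By a net argument, its expected norm is at most $C\sqrt N$ times the square root of this variance. So the left side of (9) is at most $CL_0(1+L_0)e^{3L_0}/\sqrt K$. ∎

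## C Proof of Theorem 2

We describe one family of priors that serves all our lower bounds.

**Instance construction.** Fix integers $m\ge1$ and $p\ge0$, a strength $\tau_1>0$ and an angle $\phi\in(0,\pi/2]$. Fix nodes $0=x_0<x_1<\dots<x_p<1$ and real weights $\omega_0=1,\omega_1,\dots,\omega_p$. Their moments are $\mu_j=\sum_{i=0}^p\omega_ix_i^j$, with $0^0=1$. For $\xi\in\{\pm m^{-1/2}\}^m$, put
$$u_\xi=(\cos\phi,\ \xi\sin\phi)\in\mathbb R^{m+1},\qquad\Sigma_i=\Sigma_i(\xi)=\bar\Sigma_i+\omega_i\tau_1^2u_\xi u_\xi^\top .$$
Here $\bar\Sigma_0=0$. The other $\bar\Sigma_i$ do not depend on $\xi$ and will be chosen so that $\Sigma_i\succeq0$.

Split the rows into groups of sizes $r-1$, $m+1$ and $n-r-m$. Draw the $K$ signals as independent copies of
$$A^\star=\begin{bmatrix}\tau_1Y_*^\top\\[2pt] \sum_{i=0}^p\Sigma_i^{1/2}Y_i^\top\\[2pt] \sum_{i=1}^p\sqrt{x_i}\,(\Gamma_iY_i^\top+g_iy_i^\top)\end{bmatrix}. \tag{10}$$
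All entries of $Y_*\in\mathbb R^{d\times(r-1)}$, $Y_i\in\mathbb R^{d\times(m+1)}$ and $y_i\in\mathbb R^d$ are $\mathcal N(0,1/d)$. Those of the matrices $\Gamma_i$ and vectors $g_i$ are $\mathcal N(0,1/n)$, and all entries are independent. The shared subspace is spanned by the first $r-1$ coordinate vectors and by $u_\xi$, placed in the second group. Let $\mathbb P_\xi$ be the resulting law of $(A_1,\dots,A_K)$.

The first lemma supplies weights with small moments.

**Lemma 5.** *Fix $\gamma\in[0,1)$ and $\epsilon\in(0,1/4]$. There are $C>0$ and $\bar x<1$ such that, for every $T\ge C$, there exist $1\le p\le CT$, nodes $\gamma^2<x_1<\dots<x_p\le\bar x$ and weights with*
$$\sum_{i=0}^p|\omega_i|\le\Omega:=Te^{T\arctan\gamma},\qquad\sup_{j\ge0}|\mu_j|\le\Omega\, e^{-(1-\epsilon)\pi T/4}.$$
*If $\gamma=0$, then also $\sum_{i\ge1}(\omega_i)_-/x_i\le T^2/4$.*

The second lemma checks the conditions (2). Put $s_0=p(m+2)$ and
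$$\kappa=\max_\xi\Big\|(I-u_\xi u_\xi^\top)\sum_{i\ge1}\frac{\Sigma_i}{x_i}\,(I-u_\xi u_\xi^\top)\Big\|.$$

**Lemma 6.** *Let $\epsilon\le1/4$ and $r+m+s_0\le c\epsilon^2n$. With probability at least $1-3Ke^{-c\epsilon^2n}$, all signals have rank $r+s_0$ and shared strength at least $(1-\epsilon)\tau_1$, and*
$$\Big\|\frac1K\sum_kU_k^\star U_k^{\star\top}\Big\|\le\frac\kappa{\kappa+(1-\epsilon)^2}+\frac{8s_0}n+\frac{32}K,$$
$$\sigma_{r+s_0}(A_k^\star)\ge(1-\epsilon)\Big(\min\{\tau_1,(1-\epsilon)\sqrt{x_1}\}-\Big\|\sum_{i\ge1}\Sigma_i\Big\|^{1/2}\Big).$$
*When $p=0$, read $x_1=\infty$.*

Let $\alpha$ be the largest total variation distance between $\mathbb P_\xi$ and $\mathbb P_{\xi'}$, over $\xi,\xi'$ that differ in one coordinate. The third lemma is the key step.

**Lemma 7.** *Let $\epsilon\in(0,1/4]$ and $b=\tau_1\sin\phi$. Suppose $x_p\le\bar x<1$, $\sum_i|\omega_i|\le\Omega$ and $\sup_j|\mu_j|\le\Omega\delta$. Then*
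$$\alpha\le C\sqrt{nK/m}\;(b+b^2)\,\Omega\,(\delta^{1-\epsilon}+e^{-cn}),$$
*where $c,C$ depend on $\epsilon$ and $\bar x$.*

The last lemma is a form of Assouad's method [Yu97] that preserves the leading constant.

**Lemma 8.** *Let $\xi$ be uniform and let the data have law $\mathbb P_\xi$. Every estimator satisfies*
$$\mathbb P\big(\mathrm{dist}(\widehat U,U^\star)<\sqrt{1-\epsilon}\,\sin\phi\big)\le\epsilon^{-1}\sqrt{2(\alpha+1/m)}.$$

Consequently, if the event of Lemma 6 places the signal in a class $\Theta$, then
$$\inf_{\widehat U}\sup_\Theta\mathbb P\big(\mathrm{dist}(\widehat U,U^\star)\ge\sqrt{1-\epsilon}\sin\phi\big)\ge1-\epsilon^{-1}\sqrt{2(\alpha+1/m)}-3Ke^{-c\epsilon^2n}. \tag{11}$$
With the weights of Lemma 5 we always take $m=\lfloor s/p\rfloor-2$. If $s\ge6p$, then $s_0\le s$, $m\ge s/(2p)$ and
$$\alpha\le C(b+b^2)\,\Omega\sqrt T\,e^{L/2}\big(e^{-(1-2\epsilon)\pi T/4}+e^{-cn}\big). \tag{12}$$

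**The gap-free design.** Take $\gamma=0$ in Lemma 5, so that $\Omega=T$. Put $\bar\Sigma_i=\tau_1^2(\omega_i)_-D$, where we use one of two choices:

- For $\phi\le\pi/4$, let $D=2\,\mathrm{diag}(\cos^2\phi,\ \sin^2\phi\,I_m)$ and $\lambda=\sin2\phi$.
- For $\phi=\pi/2$, let $D=I$ and $\lambda=1$.

In both cases $u_\xi^\top D^{-1}u_\xi=1$. Hence $D\succeq u_\xi u_\xi^\top$ and $\Sigma_i\succeq0$. The compression of $D$ to $u_\xi^\perp$ has norm $\lambda^2$, because in the first case its eigenvalues are $\sin^22\phi$ and $2\sin^2\phi$. Lemma 5 gives
$$\kappa\le(\tau_1T\lambda/2)^2. \tag{13}$$

**Completing the proof.** Take
$$\epsilon=\tfrac14,\qquad\tau_1=\tfrac43\tau,\qquad T=3L,\qquad\sin2\phi=1\wedge(\tau_1T\sqrt\theta)^{-1},\qquad\phi\le\tfrac\pi4.$$
Then $\kappa\le1/(4\theta)$, and $\theta\le1/2$ gives
$$\frac\kappa{\kappa+9/16}\le1-\frac{9\theta}{4+9\theta}\le1-\frac{18}{17}\theta .$$
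The assumptions ensure $8s/n+32/K\le\theta/17$. So the event of Lemma 6 places the signal in $\Theta(\tau,0,\theta,s)$.

Next, $b\le\theta^{-1/2}\le K^{1/8}\le e^{L/8}$. By (12),
$$\alpha\le CL^{3/2}e^{3L/4}(e^{-3\pi L/8}+e^{-cn}).$$
If the constant $C$ in the theorem is large, then $L$, $s/L$ and $n/L$ are all large. The right side of (11) then exceeds $1/2$. The theorem follows from $\sin\phi\ge\frac12\sin2\phi$ and $\sigma\sqrt n\asymp1$. ∎

### C.1 Proof of Lemma 5

Let $h=\pi/T$, $t_a=\tanh(ah)$ and $p=\lceil C_0T\rceil$, with $C_0$ large. For $1\le i\le p$, set
$$x_i=\frac{t_i^2+\gamma^2}{1+\gamma^2t_i^2},\qquad B(x)=\prod_{l=1}^p\frac{x_l-x}{1-x_lx},\qquad\Pi=\prod_{l=1}^px_l,\qquad\Pi_0=\prod_{l=1}^pt_l^2 .$$
Since $ph$ is bounded, $x_p\le\bar x<1$. Let $\omega_i$ be the residue of $\Pi/(xB(x))$ at $x_i$, so that $\omega_0=1$. On the unit circle $|B|=1$, and therefore
$$|\mu_j|=\Big|\frac1{2\pi\mathrm i}\oint_{|x|=1}\frac{\Pi\,x^j}{xB(x)}dx\Big|\le\Pi .$$

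**Size of the weights.** Möbius invariance and the addition formula for $\tanh$ give
$$\frac{x_l-x_i}{1-x_lx_i}=\frac{t_l^2-t_i^2}{1-t_l^2t_i^2}=t_{l-i}t_{l+i}.$$
Hence, for $i\ge1$,
$$\omega_i=-\frac{\Pi(1-x_i^2)}{x_i\prod_{l\ne i}t_{l-i}t_{l+i}},$$
which has sign $(-1)^i$. Since $t_a$ increases in $a$,
$$\prod_{l\ne i}|t_{l-i}t_{l+i}|=\frac{\prod_{a=1}^{p+i}t_a\prod_{a=1}^{p-i}t_a}{t_it_{2i}}\ge\frac{\Pi_0}{t_it_{2i}} .$$
Using $x_i\ge t_i^2$ and $t_{2i}=2t_i/(1+t_i^2)$, we obtain
$$|\omega_i|\le\frac{2\,\Pi/\Pi_0}{\cosh^2(ih)}.$$
Thus $\sum_{i\ge1}|\omega_i|\le(2T/\pi)\Pi/\Pi_0$. If $\gamma=0$, then $\Pi=\Pi_0$ and
$$\sum_{i\ge1}\frac{(\omega_i)_-}{x_i}\le\sum_{i\text{ odd}}\frac2{\sinh^2(ih)}\le\frac2{h^2}\cdot\frac{\pi^2}8=\frac{T^2}4 .$$

**Size of the products.** Recall that $\int_0^\infty\log\tanh t\,dt=-\pi^2/8$. For large $C_0$ and $T$,
$$\log\Pi_0\le\frac2h\int_h^{(p+1)h}\log\tanh t\,dt\le-(1-\epsilon)\frac{\pi T}4 .$$
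Similarly, $\log(\Pi/\Pi_0)\le I(\gamma)/h$, where
$$I(\gamma)=\int_0^\infty\log\frac{1+\gamma^2\coth^2t}{1+\gamma^2\tanh^2t}\,dt,$$
because this integrand is positive and decreasing. We have $I(0)=0$. Substituting $y=\tanh t$ gives
$$I'(\gamma)=\frac{2\gamma}{1+\gamma^2}\int_0^1\Big(\frac1{y^2+\gamma^2}+\frac1{1+\gamma^2y^2}\Big)dy=\frac\pi{1+\gamma^2}.$$
Thus $\Pi/\Pi_0\le e^{T\arctan\gamma}$, and all claims follow. ∎

### C.2 Proof of Lemma 6

For one view, write (10) as
$$A^\star=\begin{bmatrix}\tau_1U^\star&B\end{bmatrix}Y^\top,\qquad B=\begin{bmatrix}0\\M\\\Gamma X^{1/2}\end{bmatrix}.$$
Here $Y=[Y_*,Y_0u_\xi,Y_1,y_1,\dots,Y_p,y_p]$, $\Gamma=[\Gamma_1,g_1,\dots,\Gamma_p,g_p]$ and $M=[\Sigma_1^{1/2},0,\dots,\Sigma_p^{1/2},0]$. The diagonal matrix $X$ repeats each of $x_1,\dots,x_p$ exactly $m+2$ times. A superscript $(k)$ marks the copy in view $k$.

The singular values of a standard Gaussian $n_1\times n_2$ matrix with $n_1\ge n_2$ lie within $\sqrt{n_2}+t$ of $\sqrt{n_1}$, and each side fails with probability at most $e^{-t^2/2}$ [DS01]. So, with the stated probability, all $Y^{(k)}$ and $\Gamma^{(k)}$ have smallest singular value at least $1-\epsilon$, and
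$$\Big\|\frac1K\sum_k\Gamma^{(k)}\Gamma^{(k)\top}\Big\|\le\Big(\sqrt{\frac{s_0}n}+\frac2{\sqrt K}\Big)^2.$$
The claims on rank and shared strength follow at once. For the eigengap, treat $M$ as a perturbation and use $MM^\top=\sum_{i\ge1}\Sigma_i$.

For misalignment, let $H=(I-u_\xi u_\xi^\top)MX^{-1/2}$, so that $\|H\|^2\le\kappa$. The unique subspace is the column space of the matrix with row blocks $0,H,\Gamma$. For a unit vector $z=(z_0,z_1,z_2)$,
$$\|U_k^{\star\top}z\|=\big\|(H^\top H+\Gamma^\top\Gamma)^{-1/2}(H^\top z_1+\Gamma^\top z_2)\big\|\le\sqrt{\frac\kappa{\kappa+(1-\epsilon)^2}}\,\|z_1\|+\frac{\|\Gamma^\top z_2\|}{1-\epsilon},$$
where $\Gamma=\Gamma^{(k)}$. Take the root mean square over $k$, and apply Cauchy–Schwarz with $\|z_1\|^2+\|z_2\|^2\le1$. ∎

### C.3 Proof of Lemma 7

Write $u=u_\xi$, $u'=u_{\xi'}$ and $\Delta=\tau_1^2(u'u'^\top-uu^\top)$. For $t\in[0,1]$, use in (10) the positive semidefinite matrices $\Sigma_i(t)=\Sigma_i(\xi)+t\omega_i\Delta$. This path joins $\mathbb P_\xi$ to $\mathbb P_{\xi'}$. We will represent its derivative by a random variable with small variance.

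**Characteristic function.** The first group of rows is independent of the rest and its law does not depend on $t$, so we drop it. The other two groups of one view have the law of
$$B_1=\sum_{i\ge1}\Sigma_i(t)^{1/2}Y_i^\top+\Lambda^{1/2}Z,\qquad B_2=\sum_{i\ge1}\sqrt{x_i}(\Gamma_iY_i^\top+g_iy_i^\top)+E.$$
Here $\Lambda=\sigma^2I+\Sigma_0(t)/d$, the matrix $Z$ is standard Gaussian, and $E$ is the noise in the third group. Put
$$\mathsf e=e^{\mathrm i\langle\Xi_1,B_1\rangle+\mathrm i\langle\Xi_2,B_2\rangle},\qquad S=\frac{\Xi_2^\top\Xi_2}{nd},\qquad R_i=(I+x_iS)^{-1}.$$
Integrating out $\Gamma_i$ and $g_i$ tilts the covariance of $y_i$, and of each column of $Y_i$, from $I/d$ to $R_i/d$. Hence
$$\chi_t:=\mathbb E\,\mathsf e=e^{-\sigma^2(\|\Xi_1\|_F^2+\|\Xi_2\|_F^2)/2}\prod_{i=0}^p(\det R_i)^{(m+2)/2}\exp\Big(-\frac{\mathrm{tr}(\Sigma_i(t)\Xi_1R_i\Xi_1^\top)}{2d}\Big).$$
Since $y_i$ does not appear in $B_1$, the same computation gives $\mathbb E[d\,y_iy_i^\top\mathsf e]=R_i\chi_t$. Differentiating,
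$$\partial_t\chi_t=-\frac1{2d}\,\mathrm{tr}\Big(\Delta\,\Xi_1\sum_{i=0}^p\omega_iR_i\;\Xi_1^\top\Big)\chi_t . \tag{14}$$

**Representing the derivative.** For an integer $J\ge1$, define
$$Q=\sum_{j<J}\mu_j\,{:}(E^\top E)^j{:}+d\sum_{i\ge1}\omega_ix_i^J\,{:}(E^\top E)^J{:}\,y_iy_i^\top,$$
$$\widetilde\Delta=\frac1d\Lambda^{-1/2}\Delta\Lambda^{-1/2},\qquad\mathcal S=\frac12\big[\mathrm{tr}(\widetilde\Delta ZQZ^\top)-\mathrm{tr}\,\widetilde\Delta\ \mathrm{tr}\,Q\big].$$
We compute $\mathbb E[\mathcal S\mathsf e]$ using (6). It replaces $Z$ by $\mathrm i\Lambda^{1/2}\Xi_1$ in the centered quadratic form. Since $\sigma^4nd=1$, it also replaces ${:}(E^\top E)^j{:}$ by $(-S)^j$. The remaining expectation replaces $d\,y_iy_i^\top$ by $R_i$. So $Q$ becomes
$$\sum_{j<J}\mu_j(-S)^j+\sum_{i\ge1}\omega_i(-x_iS)^JR_i=\sum_{i=0}^p\omega_iR_i .$$
Comparison with (14) gives $\partial_t\chi_t=\mathbb E[\mathcal S\mathsf e]$.

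Let $\mathcal S_1,\dots,\mathcal S_K$ be the copies of $\mathcal S$ for the $K$ views. The product rule and uniqueness of Fourier transforms of finite signed measures yield
$$\mathbb P_{\xi'}(\mathcal A)-\mathbb P_\xi(\mathcal A)=\int_0^1\mathbb E_t\Big[1_{\mathcal A}\sum_k\mathcal S_k\Big]dt$$
for every event $\mathcal A$ of the data. The $\mathcal S_k$ are independent and centered. The variance formula for Gaussian quadratic forms now gives
$$\alpha^2\le K\sup_t\mathbb E\mathcal S^2\le K\sup_t\|\widetilde\Delta\|_F^2\ \mathbb E\|Q\|_F^2 . \tag{15}$$

**Bounding $\widetilde\Delta$.** Put $v=u'-u$ and $u_t=u+tv$. Then $\|v\|=2\sin\phi/\sqrt m$, and
$$\Delta=\tau_1^2\big(u_tv^\top+vu_t^\top+(1-2t)vv^\top\big),\qquad d\Lambda\succeq d\sigma^2I+\tau_1^2u_tu_t^\top .$$
Thus $\|(d\Lambda)^{-1/2}\tau_1u_t\|\le1$. Since $d\sigma^2\asymp1$, we also have $\|(d\Lambda)^{-1/2}\tau_1v\|\le Cb/\sqrt m$. Hence $\|\widetilde\Delta\|_F\le C(b+b^2)/\sqrt m$.

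**Bounding $Q$.** Apply Lemma 1 with $\nu=n\wedge d$ and sum over a basis of vectors $w$. For every unit vector $y$,
$$\mathbb E\|{:}(E^\top E)^j{:}\,y\|^2\le W_j:=32(1+j)^3e^{8j^2/\nu}.$$
By orthogonality and $\mathbb E\|y_i\|^4\le3$,
$$\mathbb E\|Q\|_F^2\le2d\sum_{j<J}\mu_j^2W_j+6d^2\Omega^2\bar x^{2J}W_J .$$
Take $J=\lceil c_1n\rceil$, with $c_1$ so small that $W_j\le C(1+j)^3\bar x^{-\epsilon j}$ for $j\le J$. Note that
$$|\mu_j|\le\Omega\min\{\delta,\bar x^j\}\le\Omega\delta^{1-\epsilon}\bar x^{\epsilon j}.$$
Therefore $\mathbb E\|Q\|_F^2\le Cn\Omega^2(\delta^{2-2\epsilon}+e^{-2cn})$. Substituting both bounds into (15) finishes the proof. ∎

### C.4 Proof of Lemma 8

Choose a unit vector $\widehat u\in\mathrm{col}(\widehat U)$ whose first $r-1$ coordinates vanish. Embed $u_\xi=e\cos\phi+\xi\sin\phi$ in $\mathbb R^n$, where $e$ is the first coordinate vector of the second group. Let $\widehat Q$ project onto $\mathrm{span}\{\widehat u,e\}$. Then
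$$\mathrm{dist}^2(\widehat U,U^\star)\ge1-\langle\widehat u,u_\xi\rangle^2\ge\|(I-\widehat Q)u_\xi\|^2=(1-\xi^\top\widehat Q\xi)\sin^2\phi .$$
For $i\ne j$, the quantity $\mathbb E\big|\mathbb E[m\xi_i\xi_j\mid\text{data}]\big|$ is the total variation distance between the laws of the data given the two signs of $\xi_i\xi_j$. Flipping $\xi_i$ pairs the two halves of the cube, so this distance is at most $\alpha$. Hence
$$\mathbb E\big\|\mathbb E[\xi\xi^\top\mid\text{data}]\big\|_F^2\le1/m+\alpha.$$
Since $\|\widehat Q\|_F\le\sqrt2$, we get $\mathbb E\,\xi^\top\widehat Q\xi\le\sqrt{2(\alpha+1/m)}$. Apply Markov's inequality. ∎

## D Proof of Theorem 3

Fix a small $\epsilon>0$. Constants may depend on $\epsilon$ and $\theta$. Note that (5) implies $L\vee\log n=K^{o(1)}$ and $\log K\le L=o(n)$.

### D.1 Lower bound

Use the gap-free design with
$$\tau_1=\frac\tau{1-\epsilon},\qquad T=\frac{2L}{\pi(1-3\epsilon)} . \tag{16}$$
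In part 1, choose $\phi\le\pi/4$ with $\sin2\phi=(1-6\epsilon)\rho$. In part 2, choose $\phi=\pi/2$, and take $\epsilon$ so small that eventually $(1-6\epsilon)\rho\ge1$. In both cases $\lambda\le(1-6\epsilon)\rho$. By (13),
$$\frac\kappa{(1-\epsilon)^2}\le\frac{1-\theta}\theta\Big(\frac{1-6\epsilon}{(1-\epsilon)^2(1-3\epsilon)}\Big)^2\le\frac{1-\theta}\theta\Big(\frac{1-6\epsilon}{1-5\epsilon}\Big)^2.$$
Thus $\kappa/(\kappa+(1-\epsilon)^2)$ stays below $1-\theta$ by a fixed margin. For large $n$, the event of Lemma 6 places the signal in $\Theta(\tau,0,\theta,s)$.

We have $m\to\infty$ and $b=O(1)$. By (12),
$$\alpha\le CL^{3/2}e^{L/2}\Big(e^{-\frac{1-2\epsilon}{1-3\epsilon}\cdot\frac L2}+e^{-cn}\Big)\to0 .$$
Now (11) gives $\mathcal R(\tau,0)\ge(1-o(1))\sqrt{1-\epsilon}\,\sin\phi$. Letting $\epsilon\to0$ proves part 2 and the lower bound in part 1.

### D.2 Upper bound

We need substitutes for $\sin(Ty/2)$ and $\cos(Ty/2)$ that grow more slowly on the unit disc.

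**Lemma 9.** *There are $\eta,C>0$, depending on $\epsilon$, with the following property. For every $T\ge1$ there are an odd entire function $\mathsf S$ and an even entire function $\mathsf C$, real on $\mathbb R$ and of exponential type at most $CT$, such that*
$$\mathsf S'(0)=T/2,\qquad\mathsf C(0)=1,\qquad\mathsf S^2+\mathsf C^2\le1\text{ on }\mathbb R,\qquad|\mathsf S|\vee|\mathsf C|\le e^{(1+\epsilon)\pi T/8}\text{ on }\mathcal D_\eta .$$

The next lemma gives the filter that matches (13).

**Lemma 10.** *Let $\psi\in(0,\pi/2]$ and $\ell=\dfrac{\theta T\sin\psi}{2(1-\theta)}$, and define*
$$f(y)=\Big(\frac1{y^2}-\ell^2\Big)\mathsf S(y)^2+\frac{2\ell}{\sin\psi}\cdot\frac{\mathsf S(y)\mathsf C(y)}y,\qquad F=\frac1K\sum_kf[A_k^\star].$$
*For every signal in $\Theta(\tau,0,\theta,s)$ and every $\psi$-pair for $U^\star$,*
$$w^\top Fw-u^\top Fu\ge\frac\theta{1-\theta}\cdot\frac{T^2\sin^2\psi}4-\frac1{\tau^2}.$$

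In part 1 we have $c/L\le\tau\le C$ and $\rho\ge c/L$. Put $t=L^{-8}$. The estimator has two steps.

**Step 1: reducing the dimension.** Let $f_0(y)=1-(\sin y/y)^2$, and let $F_0$ be the average of $f_0[A_k^\star]$ over the first $\lceil\sqrt K\rceil$ views. On $\mathbb R$ we have $cy^2/(1+y^2)\le f_0\le1$, and $f_0(0)=0$. Since $x/(1+x)$ is operator monotone,
$$\mathrm{tr}\,F_0\le2s,\qquad F_0\succeq cL^{-2}U^\star U^{\star\top}.$$
By Lemma 2, some $\widehat F_0$ satisfies $\|\widehat F_0-F_0\|\le t$ with probability at least $1-e^{-K^c}$.

Let $\mathcal V$ be spanned by the eigenvectors of $\widehat F_0$ with eigenvalue at least $2t$. On this event $\dim\mathcal V\le2s/t$. Every unit $w\perp\mathcal V$ has $w^\top F_0w\le3t$, and therefore $\|U^{\star\top}w\|\le CL^{-3}$. So the projection of $\mathrm{col}(U^\star)$ onto $\mathcal V$ has an orthonormal basis $U'\in\mathcal O^{n\times r}$ with $\mathrm{dist}(U',U^\star)\le CL^{-3}$.

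**Step 2: filtering.** The remaining views are $\theta'$-misaligned with $\theta'=\theta-O(K^{-1/2})$. Apply Lemma 10 to them, with $\theta'$ in place of $\theta$ and
$$T=\frac{2L}{\pi(1+2\epsilon)},\qquad\sin\psi=(1+3\epsilon)\rho<1 .$$
For every $\psi$-pair for $U^\star$,
$$w^\top Fw-u^\top Fu\ge\frac1{\tau^2}\Big[(1-o(1))\Big(\frac{1+3\epsilon}{1+2\epsilon}\Big)^2-1\Big]\ge c . \tag{17}$$

Bernstein's inequality for functions of exponential type gives $|\mathsf S(y)/y|\le CT$ on $\mathbb R$. By the Schwarz lemma, $|\mathsf S(\zeta)/\zeta|\le\sup_{\mathcal D_\eta}|\mathsf S|$ on $\mathcal D_\eta$. With $\epsilon'=\epsilon/(1+2\epsilon)$, Lemma 2 therefore applies with
$$M_{\mathbb R}\le CL^2,\qquad M^2\le CL^4e^{(1-\epsilon')L}.$$
Since $e^L=nK/s\ge K$, we have $M^2\dim\mathcal V/n\le CL^{12}K^{1-\epsilon'}$. Conditionally on Step 1, we obtain an estimate $\widehat F$ of the compression of $F$ to $\mathcal V$ whose error is at most $t$, with probability at least $1-e^{-K^c}$. Let $\widehat U$ consist of its bottom $r$ eigenvectors in $\mathcal V$. If $\dim\mathcal V<r$, choose $\widehat U$ arbitrarily.

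**Conclusion.** A vector of $\mathcal V$ orthogonal to $U'$ is orthogonal to $U^\star$. Hence each $\psi$-pair for $U'$ in $\mathcal V$ lies within $CL^{-3}$ of a $\psi$-pair for $U^\star$. Passing to that pair and from $\widehat F$ to $F$ changes the quadratic forms by $O(L^{-3}M_{\mathbb R}+t)=o(1)$. By (17) and Lemma 3, applied inside $\mathcal V$, we get $\mathrm{dist}(\widehat U,U')\le\sin(\psi/2)$. Thus
$$\mathbb E\,\mathrm{dist}(\widehat U,U^\star)\le\sin(\psi/2)+CL^{-3}+2e^{-K^c}=\sin(\psi/2)+o(\rho).$$
Letting $\epsilon\to0$ completes the proof of Theorem 3. ∎

### D.3 Proof of Lemma 9

On the open unit disc, $|\mathrm{Im}\,\mathrm{artanh}\,\zeta|<\pi/4$. Let $q$ be a Taylor polynomial of high degree of $b^{-1}\mathrm{artanh}(b\zeta)$, with $b<1$ close to one. Put $\Phi(\zeta)=q(\sin(h\zeta)/h)$, with $h$ small. Then $\Phi$ is an odd real trigonometric polynomial with $\Phi'(0)=1$, and
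$$|\mathrm{Im}\,\Phi|<(1+\epsilon/2)\pi/4$$
on the closed unit disc. Since $\Phi$ is periodic and real on $\mathbb R$, this bound holds on $\mathcal D_\eta$ for small $\eta$. Also, $\Phi$ is bounded there.

Let $\nu=\lceil C_0T\rceil$ and $a=T\Phi/(2\nu)$. Define
$$\mathcal E_\pm=(1\pm\mathrm ia-a^2)^\nu,\qquad\mathsf C=\frac{\mathcal E_++\mathcal E_-}2,\qquad\mathsf S=\frac{\mathcal E_+-\mathcal E_-}{2\mathrm i}.$$
Parity, type and the values at zero are immediate. For large $C_0$ we have $|a|\le1/4$ on $\mathcal D_\eta$. On $\mathbb R$ this gives $\mathsf S^2+\mathsf C^2=(1-a^2+a^4)^\nu\le1$. On $\mathcal D_\eta$,
$$\log|\mathcal E_\pm|\le\nu(|\mathrm{Im}\,a|+C|a|^2)\le\frac T2|\mathrm{Im}\,\Phi|+\frac{CT|\Phi|^2}{C_0}\le(1+\epsilon)\frac{\pi T}8,$$
again for large $C_0$. ∎

### D.4 Proof of Lemma 10

Write $\varsigma=\sin\psi$. We claim that for all real $a,b$ and all real $y\ne0$,
$$f(y)\big[(a\cos\psi+b\sin\psi)^2-a^2\big]+\frac{a^2}{y^2}+\ell^2b^2\ge0 . \tag{18}$$
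Replace $f(y)$ by a real variable $x$. The resulting quadratic form in $(a,b)$ has determinant
$$-\varsigma^2\det(xI-B),\qquad B=\begin{bmatrix}y^{-2}-\ell^2&\ell/(\varsigma y)\\ \ell/(\varsigma y)&0\end{bmatrix}.$$
The eigenvalues of $B$ have opposite signs. The form is positive definite at $x=0$, and its determinant is positive strictly between these eigenvalues. So it is positive semidefinite on the closed interval between them. Now $f(y)$ is the quadratic form of $B$ at the vector $(\mathsf S(y),\mathsf C(y))$, whose norm is at most one. It therefore lies in this interval, which proves (18).

Apply (18) to each nonzero singular value $y$ of $A_k^\star$, with $a,b$ the coordinates of $u,z$ along the corresponding left singular vector. Sum these inequalities, and use (3) and $(I-P_k)u=0$. This gives
$$w^\top f[A_k^\star]w-u^\top f[A_k^\star]u\ge f(0)\varsigma^2(1-\|P_kz\|^2)-\tau^{-2}-\ell^2\|P_kz\|^2 .$$
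Here $f(0)=T^2/4+\ell T/\varsigma$. By (3), the average over $k$ is at least
$$\frac{\theta T^2\varsigma^2}4+\theta\ell T\varsigma-(1-\theta)\ell^2-\frac1{\tau^2}=\frac\theta{1-\theta}\cdot\frac{T^2\varsigma^2}4-\frac1{\tau^2}.\qquad∎$$

## E Proof of Theorem 4

### E.1 Lower bound

First let $\gamma<1$. Fix $\gamma_1\in(\gamma,1)$ and $\epsilon\in(0,1/4]$ with $(1-\epsilon)^2\gamma_1>\gamma$. Apply Lemma 5 with $\gamma_1$ and with $T$ as in (16). Set
$$\tau_1=2\tau,\qquad\sin\phi=\frac1{T\Omega},\qquad\bar\Sigma_i=\tau_1^2\big(|\omega_i|\sin\phi\,I-\omega_ie_1e_1^\top\big)\quad(i\ge1).$$
Since $\|u_\xi u_\xi^\top-e_1e_1^\top\|=\sin\phi$, we have $0\preceq\Sigma_i\preceq2\tau_1^2|\omega_i|\sin\phi\,I$ for $i\ge1$. Thus $\|\sum_{i\ge1}\Sigma_i\|$ and $\kappa$ are both $O(1/T)$. For large $n$, the event of Lemma 6 places the signal in $\Theta(\tau,\gamma,\theta,s)$.

Moreover $(b+b^2)\Omega=O(1)$, so $\alpha\to0$ by (12). Then (11) gives
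$$\mathcal R(\tau,\gamma)\ge cT^{-2}e^{-T\arctan\gamma_1}.$$
Now use $L=(1+o(1))\log K$, and let $\epsilon\to0$ and $\gamma_1\downarrow\gamma$.

For $\gamma\ge1$, take $p=0$, $m=s$, $\tau_1=2\tau$ and $\sin\phi=e^{-L/2}/L$. Lemma 6 again places the signal in the class. Lemma 7 with $\Omega=\delta=1$ gives $\alpha\to0$, and (11) gives $\mathcal R(\tau,\gamma)\ge K^{-1/2-o(1)}$.

### E.2 Upper bound

The risk is nonincreasing in $\gamma$, so it suffices to treat $\gamma<1$.

**Lemma 11.** *For $\gamma\in(0,1)$ and $\epsilon>0$, there are $\eta>0$, $M_0>1$ and an even entire function $\varphi$ of exponential type, real on $\mathbb R$, such that*
$$|\varphi|\le M_0\text{ on }\mathcal D_\eta,\qquad|\varphi(y)|\le1\text{ for real }|y|\ge\gamma,\qquad\varphi(0)\ge M_0^{\frac4\pi\arctan\gamma-\epsilon}.$$

Take $f=\varphi^\nu$ with $\nu=\lfloor(1-\epsilon)\log K/(2\log M_0)\rfloor$. Its type is $O(\log K)=o(n)$, and $|f|^2\le K^{1-\epsilon}$ on $\mathcal D_\eta$. Apply Lemma 2 with $O=I_n$ and $t=1$. Since $\|f[A_k^\star]-f(0)(I-P_k)\|\le1$, with probability at least $1-2ne^{-cK^\epsilon}=1-o(1/K)$ we have
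$$\Big\|\frac{\widehat F}{f(0)}-\frac1K\sum_k(I-P_k)\Big\|\le\frac2{f(0)} .$$
The average on the left has kernel $\mathrm{col}(U^\star)$, and its other eigenvalues are at least $\theta$. By the Davis–Kahan theorem, the bottom $r$ eigenvectors of $\widehat F$ have error at most
$$\frac C{\theta f(0)}\le CK^{-\frac{1-\epsilon}2\left(\frac4\pi\arctan\gamma-\epsilon\right)} .$$
Letting $\epsilon\to0$ completes the proof of Theorem 4. ∎

### E.3 Proof of Lemma 11

Take $\gamma_1<\gamma$ close to $\gamma$, and take $T_0$ large. The function
$$g(x)=\cos\Big(T_0\,\mathrm{artanh}\sqrt{\frac{x-\gamma_1^2}{1-\gamma_1^2x}}\Big)$$
is analytic on the open unit disc, because it is even in the square root. It satisfies $|g|\le\cosh(\pi T_0/4)$ there. Also $|g|\le1$ on $[\gamma_1^2,1)$, and $g(0)=\cosh(T_0\arctan\gamma_1)$.

Fix $b\in(\gamma_1/\gamma,1)$ and put
$$x(y)=\frac{6b^2}{h^2}\Big(1-\frac{\sin hy}{hy}\Big).$$
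As $h\to0$, this function converges locally uniformly to $b^2y^2$. For small $h$ it maps the closed unit disc into $\{|x|\le b\}$, the real line into $[0,12/h^2]$, and the real points with $|y|\ge\gamma$ into $[\gamma_1^2,12/h^2]$.

Restrict $g$ to $\{|x|\le b\}$, and extend it by the constant $g(b)$ along $[b,12/h^2]$. The union of these two sets is compact and has connected complement. By Mergelyan's theorem, some polynomial $q$ is within $1$ of the extension on this union. By symmetry we may take $q$ real.

Set $\varphi(y)=q(x(y))/2$ and $M_0=e^{\pi T_0/4}$. Then $|\varphi(y)|\le1$ for real $|y|\ge\gamma$. Also $\varphi(0)\ge(g(0)-1)/2$, which gives the required lower bound. On the closed unit disc and on $\mathbb R$,
$$|\varphi|\le\frac{\cosh(\pi T_0/4)+1}2<M_0.$$
Since $\varphi'$ is bounded on horizontal strips, $|\varphi|\le M_0$ on $\mathcal D_\eta$ for small $\eta$. ∎
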